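# Learning Decision Trees by Averaging Decoded Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushilevitz and Mansour proved that decision trees with linear operations over $GF(2)$ can be learned *deterministically* in polynomial time, using membership queries, under the uniform distribution. We give a short, self-contained proof of their theorem.

Our learner hashes the Fourier coefficients into buckets, replaces each bucket by at most one character, and outputs the *average* of the resulting functions over all the hash maps. It has no recursion, no magnitude thresholds and no separate estimation phase. The analysis needs only the orthonormality of the characters and the bound on the number of roots of a polynomial. The same proof covers all functions of small $L_1$ norm and the exact identification of trees of small depth. All the queries can be fixed in advance.

## 1 Introduction

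The theorem of Kushilevitz and Mansour [KM93] is one of the basic applications of Fourier analysis to learning. It concerns decision trees whose nodes may test the parity of any subset of the $n$ variables. Given membership queries to such a tree with at most $m$ nodes, a deterministic algorithm finds, in time $\mathrm{poly}(n,m,1/\varepsilon)$, a hypothesis that errs on at most an $\varepsilon$ fraction of the inputs.

The usual proof searches for the large Fourier coefficients, estimates them, and shows that the others can be neglected. Our proof never decides which coefficients are large. It uses a crude decoder that may miss any given coefficient, but whose error on a coefficient is *always* at most the total absolute value of the other coefficients in the same bucket. Since this bound holds whether or not the decoding succeeds, we can simply average it.

The theorem (Theorem 5.2 below) follows from three steps. Here $L_1(f)$ is the sum of the absolute values of the Fourier coefficients of $f$.

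- *One hash map.* For any linear hash map with $q$ buckets, $(n+1)q$ queries yield a sparse function with the error bound just described.
- *Averaging.* Evaluating polynomials at the points of $GF(q)$ gives $q$ hash maps, and two coefficients collide under fewer than $n$ of them. The average of the $q$ sparse functions therefore has mean squared error at most $2nL_1(f)^2/q$.
- *Trees.* A tree has $L_1$ norm at most its number of leaves.

### 1.1 Relations to Other Works

The simplest earlier proof of the deterministic theorem that we know is the original one, as streamlined in O'Donnell's book [OD14, Sections 3.5 and 6.4]. Following Goldreich and Levin [GL89], it explores a tree of prefixes and prunes those of small Fourier weight. The weights are estimated by two nested averages over small-bias spaces. One must construct these spaces, control the $L_1$ norm under restrictions and products, carry the estimation error through a squaring, and bound the number of surviving prefixes. One then estimates the surviving coefficients and bounds the effect of dropping the rest. Here all of this is replaced by three lemmas of a few lines each (3.1, 3.2 and 4.1), none of which quotes an outside result beyond basic algebra.

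The individual devices that we use are known.

- Querying a subspace and its translates by unit vectors, and reading a character from the signs, comes from Rackoff's and Levin's proofs of the Goldreich–Levin theorem (see [Gol01, Lev93]). It was developed for learning in [BJT04, Fel07] and for sparse Hadamard transforms in [SHV15, AZKK19]. These results use randomness, in the algorithm or in the input.
- Checking that a decoded index hashes back to its bucket is familiar from algorithms for frequent items [CM05].
- Estimating a coordinate by averaging its buckets over the positions of a code appears in [GM07] and, with Reed–Solomon codes, in [NNW14, Section 2]. That estimator treats each coordinate separately, and in our setting there are $2^n$ coordinates. The subspaces that we query together form the "powering" small-bias space of [AGHP92].
- The last inequality in Lemma 4.1, the bound in Lemma 5.1 and the rounding in Theorem 5.3 come from [KM93]. Our proof of Lemma 5.1 is the standard one by leaf indicators (see [OD14, Chapter 3]).

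The closest algorithms are the deterministic sparse Fourier transforms, which also combine hashing with identification inside each bucket. Those of Iwen [Iwe10] and of Li and Nakos [LN20] work on the circle and on cyclic groups, and they use medians and select the large estimates. That of Cheraghchi and Indyk [CI17] works on the boolean cube and uses lossless condensers and an iterative decoder. It bounds the error by the $L_1$ norm of the tail of the spectrum, which need not be small for a small tree (consider the AND of all the variables).

Our contribution is the unconditional form of Lemma 3.2, together with its consequence that the plain average of the decoded functions is already a good hypothesis. We have not seen this argument elsewhere.

### 1.2 Organization

Section 2 fixes the notation. Sections 3, 4 and 5 carry out the three steps above. Section 6, which the main theorem does not need, derives the randomized results of [KM93] from the same decoder.

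## 2 Preliminaries

### 2.1 Fourier Transform

We view $\{0,1\}^n$ as a vector space over $GF(2)$, with addition $\oplus$ and unit vectors $e_1,\dots,e_n$. Expectations and probabilities are uniform. The characters $\chi_z(x)=(-1)^{\sum_i z_ix_i}$ satisfy $\chi_z\chi_w=\chi_{z\oplus w}$ and are an orthonormal basis for the inner product $E[fg]$. Hence every $f:\{0,1\}^n\to\mathbb R$ has a unique expansion $f=\sum_z\hat f(z)\chi_z$, and Parseval's identity $E[f^2]=\sum_z\hat f(z)^2$ holds.

Put $L_1(f)=\sum_z|\hat f(z)|$. This is a norm, and $|f(x)|\le L_1(f)$ for all $x$. We call $f$ *boolean* if its values are $\pm1$, and *$T$-sparse* if at most $T$ of its coefficients are non-zero.

### 2.2 Boolean decision trees

A *decision tree with linear operations* is a binary tree with a vector $y\in\{0,1\}^n$ at each inner node and a label $\pm1$ at each leaf. An input $x$ descends from the root, choosing a child at each node according to the bit $\sum_i y_ix_i \bmod 2$. The value of the tree is the label of the leaf reached. The *depth* is the largest number of tests on a path.

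### 2.3 Learning Model

The learner may ask for $f(x)$ at any point $x$. It receives $n$, an accuracy $0<\varepsilon\le1$ and, like the deterministic learner of [KM93], an upper bound on the complexity of $f$ (its size, depth or $L_1$ norm). It outputs a real function $g$ as a list of Fourier coefficients, and predicts $\mathrm{sign}(g)$, where $\mathrm{sign}(0)=1$. For boolean $f$, a wrong prediction at $x$ forces $|f(x)-g(x)|\ge1$, so

$$\Pr[f\ne \mathrm{sign}(g)]\le E[(f-g)^2].\tag{1}$$

## 3 Approximation by one character per bucket

Throughout this section $H$ is an arbitrary $k\times n$ matrix over $GF(2)$, and $q=2^k$. The matrix sorts the vectors $z$ into $q$ *buckets* according to the value of $Hz$. The part of $f$ in bucket $\alpha\in\{0,1\}^k$ is

$$f_\alpha=\sum_{z:\,Hz=\alpha}\hat f(z)\chi_z .$$

A standard identity shows that $q$ queries give the exact values of all the $f_\alpha$ at a point.

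**Lemma 3.1** *For every $\alpha$ and $x$,*
$$f_\alpha(x)=E_{y\in\{0,1\}^k}\big[f(x\oplus H^{\top}y)\,\chi_\alpha(y)\big].$$

**Proof:** Since $\chi_z(x\oplus H^\top y)=\chi_z(x)\chi_{Hz}(y)$, the right side equals $\sum_z\hat f(z)\chi_z(x)\,E_y[\chi_{Hz}(y)\chi_\alpha(y)]$. The last expectation is $1$ if $Hz=\alpha$ and $0$ otherwise. □

### The Algorithm

If $f_\alpha$ were a single non-zero term $c\chi_z$, we would have $c=f_\alpha(0)$, and $z_i$ would be $1$ exactly when $f_\alpha(0)$ and $f_\alpha(e_i)$ have opposite signs. The subroutine in Figure 1 treats every bucket as if this were so, and discards a guess that lies outside its bucket. Let $P=\{0,e_1,\dots,e_n\}$.

```
SUBROUTINE Decode(f, H)
    g := 0
    FOR each α in {0,1}^k
        compute f_α on P, using Lemma 3.1
        guess the vector u with  u_i = 1  iff  f_α(0)·f_α(e_i) < 0
        IF Hu = α THEN g := g + f_α(0)·χ_u
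    RETURN g
```

Figure 1: Subroutine Decode

### Analysis

For each $z$, let $r_z$ be the rest of the bucket containing $z$:

$$r_z=\sum_{w\ne z:\;Hw=Hz}\hat f(w)\chi_w .$$

**Lemma 3.2** *For every real function $f$, the output $g$ of* `Decode`$(f,H)$ *satisfies $L_1(g)\le L_1(f)$ and, for every $z$,*
$$|\hat g(z)-\hat f(z)|\le\max_{x\in P}|r_z(x)| .$$

**Proof:** First, $L_1(g)\le\sum_\alpha|f_\alpha(0)|\le\sum_\alpha L_1(f_\alpha)=L_1(f)$.

Now fix $z$, let $\alpha=Hz$, and let $\rho=\max_{x\in P}|r_z(x)|$. Then $f_\alpha=\hat f(z)\chi_z+r_z$. Because of the test $Hu=\alpha$, no other bucket contributes to $\hat g(z)$.

If bucket $\alpha$ guesses $z$, then $\hat g(z)=f_\alpha(0)=\hat f(z)+r_z(0)$, and the error is at most $\rho$.

If it does not, then $\hat g(z)=0$ and the error is $|\hat f(z)|$. This too is at most $\rho$. Otherwise $f_\alpha$ would be non-zero and have the sign of $\hat f(z)\chi_z$ throughout $P$. Each product $f_\alpha(0)f_\alpha(e_i)$ would then have sign $(-1)^{z_i}$, and the guess would have been $z$. □

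## 4 Functions with small $L_1$ norm

We now average over a family of matrices under which collisions are rare. Let $q=2^k\ge2$, and identify $GF(q)$ with $\{0,1\}^k$ by choosing a basis over $GF(2)$. For $t\in GF(q)$, let $H_t$ be the matrix with columns $1,t,\dots,t^{n-1}$, so that

$$H_tz=z_1+z_2t+\dots+z_nt^{n-1}.$$

If $w\neq z$, then $H_tw-H_tz$ is a non-zero polynomial in $t$ of degree less than $n$. Therefore

$$\Pr_t[H_tw=H_tz]\le n/q.\tag{2}$$

The entire learning algorithm is to output

$$g=\frac1q\sum_{t\in GF(q)}\mathtt{Decode}(f,H_t).\tag{3}$$

**Lemma 4.1** *For every real function $f$, the function $g$ in (3) satisfies*
$$\max_z|\hat g(z)-\hat f(z)|\le\frac nq\,L_1(f)\qquad\text{and}\qquad E[(f-g)^2]\le\frac{2n}{q}\,L_1(f)^2 .$$

**Proof:** Average the bounds of Lemma 3.2 over $t$. This gives $L_1(g)\le L_1(f)$. Together with $|r_z(x)|\le L_1(r_z)$ and (2), it also gives

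$$|\hat g(z)-\hat f(z)|\le\sum_{w\ne z}|\hat f(w)|\,\Pr_t[H_tw=H_tz]\le\frac nq\,L_1(f).$$

By Parseval's identity,

$$E[(f-g)^2]\le\max_z|\hat f(z)-\hat g(z)|\cdot L_1(f-g)\le\frac nq\,L_1(f)\cdot2L_1(f).\qquad\square$$

Computing (3) requires $f$ only at the points $x\oplus H_t^\top y$, with $x\in P$, $t\in GF(q)$ and $y\in\{0,1\}^k$. There are at most $(n+1)q^2$ of them. They do not depend on $f$, so the queries are *non-adaptive*.

For boolean $f$ the running time is polynomial in $n$ and $q$. Indeed, the field is built by finding an irreducible polynomial of degree $k$ by exhaustive search and trial division. The bucket values take $O(nq^3)$ additions. The output has at most $q^2$ terms, whose coefficients are multiples of $1/q^2$ in $[-1,1]$.

Taking $q$ to be the least power of two with $q\ge 2nL^2/\varepsilon$ proves the following, which contains Theorem 4.12 of [KM93].

**Theorem 4.2** *Given $\varepsilon$, a bound $L$, and membership queries to a boolean $f$ with $L_1(f)\le L$, a deterministic algorithm finds $g$ with $E[(f-g)^2]\le\varepsilon$. It makes $O(n^3L^4/\varepsilon^2)$ non-adaptive queries and takes time $\mathrm{poly}(n,L,1/\varepsilon)$.*

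## 5 Decision trees

It remains to bound the $L_1$ norm of a tree.

**Lemma 5.1** *If a decision tree with linear operations has $\ell$ leaves and depth at most $d$, then the function $f$ that it computes has $L_1(f)\le\ell$, and each $\hat f(z)$ is an integer multiple of $2^{-d}$.*

**Proof:** Suppose that the path to a leaf tests $y_1,\dots,y_j$, with outcomes $b_1,\dots,b_j$. The indicator of the inputs that reach this leaf is

$$\prod_{i=1}^j\frac{1+(-1)^{b_i}\chi_{y_i}}2 .$$

The product expands into $2^j$ terms of the form $\pm2^{-j}\chi_z$, not necessarily distinct. So its $L_1$ norm is at most $1$, and its coefficients are multiples of $2^{-d}$. The function $f$ is a signed sum of $\ell$ such indicators. □

Theorem 4.2 with $L=m$, together with (1), now gives the main theorem, Theorem 5.2 of [KM93].

**Theorem 5.2** *Let $f$ be computed by a decision tree with linear operations that has at most $m$ nodes. Given $m$, $\varepsilon$ and membership queries to $f$, a deterministic algorithm finds, in time $\mathrm{poly}(n,m,1/\varepsilon)$, a function $g$ with*
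$$\Pr[f\ne\mathrm{sign}(g)]\le\varepsilon .$$
*It makes $O(n^3m^4/\varepsilon^2)$ non-adaptive queries.*

### Exact Reconstruction

A tree of depth at most $d$ has at most $2^d$ leaves. Let $q$ be the least power of two greater than $2n4^d$. By Lemmas 4.1 and 5.1, every coefficient of (3) differs from the true one by less than $2^{-d-1}$. Rounding each listed coefficient to the nearest multiple of $2^{-d}$ therefore yields $f$ itself. This gives Theorem 5.3 of [KM93].

**Theorem 5.3** *Let $f$ be computed by a decision tree with linear operations of depth at most $d$. Given $d$ and membership queries to $f$, a deterministic algorithm finds the exact Fourier expansion of $f$. It makes $O(n^316^d)$ non-adaptive queries and takes time $\mathrm{poly}(n,2^d)$.*

## 6 Extensions and Open Problems

Kushilevitz and Mansour also give a randomized algorithm that needs no bound on $L_1(f)$ (their Theorems 3.10 and 3.11). The same results follow by averaging `Decode` over random matrices and translations. The only additional tool is Hoeffding's inequality [Hoe63]: the mean of $N$ independent copies of a $[-1,1]$-valued random variable differs from its expectation by more than $\lambda$ with probability at most $2e^{-N\lambda^2/2}$.

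**Theorem 6.1** *Given $0<\theta,\delta\le1$ and membership queries to any boolean $f$, a randomized algorithm running in time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$ outputs a function $h$ for which, with probability at least $1-\delta$, both of the following hold.*

1. *The support of $\hat h$ includes every $z$ with $|\hat f(z)|\ge\theta$, and no $z$ with $|\hat f(z)|\le\theta/2$.*
2. *If some $T$-sparse function $p$ has $E[(f-p)^2]\le\varepsilon$, then $E[(f-h)^2]\le\varepsilon+T\theta^2$.*

**Proof:** Let $\gamma=\theta/5$, and let $q=2^k$ be the least power of two with $q\ge4(n+1)/\gamma^2$. Choose a $k\times n$ matrix $H$ and a point $s\in\{0,1\}^n$ uniformly and independently. Apply `Decode` to $x\mapsto f(x\oplus s)$, and translate the output back by $s$ to obtain a function $G$.

Translation multiplies the coefficient at $z$ by $\chi_z(s)$ and turns $r_z(x)$ into $r_z(x\oplus s)$. By Lemma 3.2 and Parseval's identity,

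$$E_{H,s}\big[(\hat G(z)-\hat f(z))^2\big]\le\sum_{x\in P}E_{H,s}\big[r_z(x\oplus s)^2\big]=(n+1)\sum_{w\ne z}\hat f(w)^2\Pr_H[Hw=Hz]\le\frac{n+1}q .$$

So the expectation of $\hat G(z)$ is within $\gamma/2$ of $\hat f(z)$. Also $|\hat G(z)|\le1$, by Lemma 3.1.

Let $g$ be the mean of $\lceil8\gamma^{-2}\ln(2^{n+1}/\delta)\rceil$ independent copies of $G$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat g(z)-\hat f(z)|\le\gamma$ for all $z$. Assume that this holds.

Let $h$ keep the terms of $g$ with $|\hat g(z)|\ge4\gamma$. A kept $z$ has $|\hat f(z)|\ge3\gamma>\theta/2$, and any other $z$ has $|\hat f(z)|<\theta$. This proves part 1. In both cases $|\hat h(z)-\hat f(z)|\le\min(\theta,|\hat f(z)|)$. Thus the squared errors sum to at most $T\theta^2$ on the support of $\hat p$, and to at most $E[(f-p)^2]\le\varepsilon$ outside it. This proves part 2. □

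Randomness also removes the need to know $L$ in Theorem 4.2, by a search like the one suggested in [KM93]. For $j=1,2,\dots$, compute (3) with $q=2^j$. Estimate $E[(f-g)^2]$ by sampling, to within $\varepsilon/4$ and with failure probability $\delta2^{-j}$. This is efficient because $|f-g|\le1+L_1(g)$, a known quantity that is at most $1+L_1(f)$. Stop when the estimate is at most $3\varepsilon/4$. With probability at least $1-\delta$, the output has error at most $\varepsilon$ and the search ends no later than the first $q\ge4nL_1(f)^2/\varepsilon$.

We have not tried to minimize the number of queries. The proof of Lemma 4.1 uses only property (2), so any family of linear maps with small collision probability can replace the $H_t$. We do not know whether a single average of decoded buckets can achieve the guarantee of Theorem 4.2 with $\mathrm{poly}(n)\cdot L^2/\varepsilon$ queries.
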